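# Sensor Decisions under Convex Dependence Models: Testing Bounds and a Logarithmic Calibration Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

For two reference sensors with one unknown dependence parameter, the calibration needed to certify risk, coverage and cost has the order of a two-law testing bound. We determine how far this conclusion extends. The laws and the policies may form arbitrary finite-dimensional compact convex sets, with $m$ criteria that are affine in each argument. Suppose that any $m$ laws with no common feasible policy have Hellinger affinity at most $e^{-\rho}$, where $0<\rho\le1$. For fixed $m$, we show that $O(\rho^{-1}\log(k/(\rho\delta)))$ unlabeled records of $k$ bits suffice at failure probability $\delta$, although the model may have dimension exponential in $k$. If each criterion may be missed by $\varepsilon$, a second bound does not depend on $k$.

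The testing bound itself is not always attainable. An explicit model with only a risk target and a coverage target needs order $\rho^{-1}\log(k/\delta)$ records, even with truth labels. For fixed $m\ge2$, small $\rho$ and $\delta\le1/10$, the worst-case order is therefore $\rho^{-1}\log(k/\delta)$ when $k\ge1/\rho$. With tolerance $\varepsilon\le e^{-1/\rho}$ and unrestricted $k$, it is $\rho^{-1}[\log(1/\delta)+\log\log\log(1/\varepsilon)]$. The upper-bound constants are exponential in $m$, and the learners are not claimed to be efficient.

## 1. Purpose and relation to previous work

The addendum [1] asks how many unlabeled records a controller needs before it can freeze a policy that meets risk, coverage and cost targets. Its lower bound tests two laws that admit no common policy. Its upper bound estimates the single dependence parameter and deploys a policy that is feasible on a confidence interval. The two bounds match in order [1, Theorem 5].

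These arguments behave differently when references are added. The testing bound is indifferent to dimension, whereas estimating an unrestricted law on $k$ bits takes order $2^k$ records. A learner, however, only has to satisfy a few inequalities. We show that this keeps the testing bound nearly sharp in every convex model with a fixed number of criteria (Theorem 4). We then construct a model in which the testing bound fails by a factor of order $\log k$ (Theorem 5). Theorem 6 gives the resulting worst-case orders.

The closest general results concern the estimation of one affine functional over a convex model. There the two-point bound is sharp up to constants [2–4]. Our example shows that this ceases to hold for a decision subject to two affine criteria, and our upper bounds show how small the loss is.

For broader decision problems with convex model classes, the upper bounds of [5] multiply a Hellinger-type coefficient by the logarithm of a fractional covering number of the decisions. That logarithm is at least of order $k$ in our example, where the true factor is $\log k$. Our bounds contain no covering number or dimension of the policy set. Risk calibration and recent work on coverage floors [6–8] use labeled data and allow a procedure to refuse. The contract studied here requires a feasible policy under every law in the model.

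## 2. Model and certification contract

### 2.1 Convex sensor models

A *convex model* consists of:

- nonempty compact convex sets $\Theta$ of parameters and $\Phi$ of policies, both finite-dimensional;
- record laws $p_t$, affine in $t\in\Theta$, on a set $\mathcal Z$ with $|\mathcal Z|\le2^k$, where $k\ge1$ is an integer;
- criteria $g=(g_1,\dots,g_m):\Phi\times\Theta\to[-1,1]^m$, affine in each argument separately, where $m\ge2$.

The criteria need not be identifiable from the record law. Vector inequalities are coordinatewise, and logarithms are natural unless a base is shown.

The model of [1] has this form with $m=9$. Its criteria are the coverage, accepted-error and budget inequalities in each of three primary modes, after rescaling. It keeps this form with any number of references and any compact convex set of joint error tables.

### 2.2 Calibration and separation

A learner maps $n$ independent records from $p_t$, and private coins, to a policy $\widehat\varphi$. For $\varepsilon\ge0$, put

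$$\mathcal F_t^\varepsilon=\{\varphi\in\Phi: g_j(\varphi,t)\ge-\varepsilon\text{ for all }j\}.$$

Let $n^*_\varepsilon(\delta)$ be the least $n$ for which some learner satisfies

$$P_t\{\widehat\varphi\in\mathcal F_t^\varepsilon\}\ge1-\delta\qquad\text{for all }t\in\Theta,$$

or infinity if there is none. Write $n^*=n^*_0$. This exact case is the contract of [1].

A tuple $\mathbf t=(t_1,\dots,t_m)$ is *incompatible* if $\bigcap_j\mathcal F^0_{t_j}=\varnothing$. Its affinity [9] and the *separation* of the model are

$$\alpha(\mathbf t)=\sum_z\prod_{j=1}^m p_{t_j}(z)^{1/m},\qquad \rho_*=\inf_{\mathbf t\text{ incompatible}}\{-\log\alpha(\mathbf t)\},$$

with $\inf\varnothing=\infty$. For two criteria, $\rho_*$ is the infimal Bhattacharyya distance between laws with no common policy. The next lemma is the counterpart of [1, Lemma 4].

**Lemma 1 (testing bound).** For $0<\delta<1/(em)$,

$$n^*(\delta)\ge\frac{\log(1/(em\delta))}{m\rho_*}. \tag{1}$$

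In particular, $n^*(\delta)=\infty$ if $\rho_*=0$.

*Proof.* Take an incompatible tuple and put $P_j=p_{t_j}^{\otimes n}$. Every output fails under at least one $t_j$, so $\sum_s\min_jP_j(s)\le m\delta$. The arithmetic–geometric mean inequality gives

$$\prod_jP_j(s)^{1/m}\le\Big(\min_jP_j(s)\Big)^{1/m}\Big(\frac{\sum_jP_j(s)}{m-1}\Big)^{(m-1)/m}.$$

Sum over $s$ and apply Hölder's inequality. This yields $\alpha(\mathbf t)^{mn}\le m\delta\,(m/(m-1))^{m-1}\le em\delta$. Optimize over tuples. □

## 3. Confidence rules for weighted criteria

Fix $0<\rho\le\min(\rho_*,1)$. A *rule* on $n$ records is a map

$$A:\mathcal Z^n\to\Phi\times[-1,1]^m,\qquad s\mapsto(\varphi(s),L(s)).$$

Its output is *valid* under $t$ if $L(s)\le g(\varphi(s),t)$. Let $\mathcal A(n,\beta)$ be the set of rules whose output is invalid with probability at most $\beta$ under every $t$. We seek a rule with $L(s)\ge0$ for every sample $s$, and begin by making weighted sums of the coordinates nonnegative.

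We use three elementary facts.

1. A convex combination of valid outputs is valid, because $g$ is affine in the policy.
2. The set $\mathcal A(n,\beta)$ is compact. Indeed, there are finitely many samples, and an invalid output stays invalid under small perturbations.
3. A map with $L(s)\in\mathbb R^m$ can be truncated to a rule. If some coordinate exceeds $1$, replace $L(s)$ by $(1,\dots,1)$. Otherwise raise coordinates below $-1$ to $-1$. Valid outputs stay valid, and every inequality $\lambda\cdot L(s)\ge-\sigma$, with $\lambda$ a probability vector and $\sigma\ge0$, is preserved.

We also use two standard theorems. By the minimax theorem, maximum and minimum can be exchanged for a continuous concave–convex function on compact convex sets. The multiplier theorem concerns a convex function $V$ and a concave function $G$ on a convex set, with $G>0$ somewhere. If $V\ge0$ wherever $G\ge0$, then $V\ge\eta G$ everywhere for some $\eta\ge0$.

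**Proposition 2 (local confidence rules).** For $n\ge1$, put

$$H=m\log(8m/\rho),\qquad \xi=\frac{\rho}{5H},\qquad \beta_n=m(m+1)e^{-n\rho/4}.$$

Let $K$ be either a single probability vector in $\mathbb R^m$, or a nonempty set of strictly positive probability vectors satisfying

$$\nu_j\le(1+\xi)\mu_j\qquad\text{for all }\mu,\nu\in K\text{ and all }j. \tag{2}$$

Then some rule in $\mathcal A(n,\beta_n)$ has $\lambda\cdot L(s)\ge0$ for every $\lambda\in K$ and every $s$.

*Proof.* First we express separation through bounded scores. Let $\mathcal H$ be the set of tuples $f=(f_1,\dots,f_m)$ of functions $\mathcal Z\to[-H,H]$ with $\sum_jf_j=0$. Define

$$\Psi(\mathbf t)=\min_{f\in\mathcal H}\sum_j\log\mathbb E_{t_j}e^{f_j}.$$

This is a concave function on $\Theta^m$. By Jensen's inequality, it vanishes on constant tuples.

Given $\mathbf t$, put

$$\bar p=\max_jp_{t_j},\qquad \tilde p_j=\max(p_{t_j},e^{-H}\bar p),\qquad \tilde p=\prod_j\tilde p_j^{1/m}.$$

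Take $f_j=\log(\tilde p/\tilde p_j)$ where $\bar p>0$, and $f_j=0$ elsewhere. Then $f\in\mathcal H$. At each record, either $\tilde p$ equals $\prod_jp_{t_j}^{1/m}$ or $\tilde p\le e^{-H/m}\bar p$. Since $\sum_z\bar p(z)\le m$,

$$\mathbb E_{t_j}e^{f_j}\le\sum_z\tilde p(z)\le\alpha(\mathbf t)+\rho/8.$$

For an incompatible tuple, the right side is at most $e^{-\rho}+\rho/8<e^{-\rho/2}$. Thus every tuple with $\Psi(\mathbf t)+m\rho/2\ge0$ has a common feasible policy.

Next fix a strictly positive probability vector $\mu$. The function

$$V(\mathbf t)=\max_{\varphi\in\Phi}\sum_j\mu_jg_j(\varphi,t_j)$$

is convex, and it is nonnegative wherever $\Psi+m\rho/2\ge0$. The multiplier theorem gives $\eta\ge0$ such that

$$\min_{\mathbf t\in\Theta^m}\ \max_{\varphi\in\Phi,\,f\in\mathcal H}\ \sum_j\Big[\mu_jg_j(\varphi,t_j)-\eta\big(\log\mathbb E_{t_j}e^{f_j}+\rho/2\big)\Big]\ge0.$$

The sum is convex in $\mathbf t$ and concave in $(\varphi,f)$. By minimax, one pair $(\varphi^\mu,f)$ makes it nonnegative for all $\mathbf t$. Define $v^\mu\in\mathbb R^m$ by letting $\mu_jv_j^\mu$ be the minimum of the $j$th summand over $t_j$. Then $\mu\cdot v^\mu\ge0$, and for all $t$ and $j$,

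$$g_j(\varphi^\mu,t)\ge v_j^\mu+\frac\eta{\mu_j}\big(\log\mathbb E_te^{f_j}+\rho/2\big). \tag{3}$$

Let $\bar f_j(s)$ be the sample mean of $f_j$, and set

$$L_j^\mu(s)=v_j^\mu+\frac\eta{\mu_j}\big(\bar f_j(s)+\rho/4\big).$$

Markov's inequality gives $P_t\{\bar f_j>\log\mathbb E_te^{f_j}+\rho/4\}\le e^{-n\rho/4}$. By (3), the output $(\varphi^\mu,L^\mu(s))$ is invalid with probability at most $me^{-n\rho/4}$.

Now suppose that $K$ satisfies (2). Its closed convex hull is strictly positive and also satisfies (2), so assume that $K$ is compact and convex. For $\mu,\nu\in K$ we have $|\nu_j/\mu_j-1|\le\xi$. Since $\sum_j\bar f_j=0$,

$$\nu\cdot L^\mu(s)\ge\nu\cdot v^\mu+\eta m\big[\rho/4-\xi(H+\rho/4)\big]\ge\nu\cdot v^\mu. \tag{4}$$

Fix $\sigma>0$. The open sets $\{\nu:\nu\cdot v^\mu>-\sigma\}$, indexed by $\mu\in K$, cover $K$. Take a finite subcover and apply minimax. Some convex combination $v$ of the corresponding $v^\mu$ then satisfies $\nu\cdot v\ge-\sigma$ throughout $K$. By Carathéodory's theorem, $m+1$ terms suffice.

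The same combination of the outputs $(\varphi^\mu,L^\mu(s))$ is invalid with probability at most $\beta_n$. By (4), it satisfies $\nu\cdot L(s)\ge-\sigma$ throughout $K$. Truncate it, let $\sigma\downarrow0$, and use compactness of $\mathcal A(n,\beta_n)$.

This includes the case of a single strictly positive vector. A vector with zero coordinates follows by approximation and the same compactness. □

## 4. Merging criteria with two independent samples

Proposition 2 applies to weights chosen before sampling. A search for suitable weights depends on the data and may select a rule that has failed. Fresh data at each search step would multiply the sample size by the number of steps. The next lemma multiplies only the failure probability by that order, and uses two samples in total.

Let $\mathcal C\subseteq[-1,1]^m$ be closed and convex, and let $x,y$ be continuous concave functions on $[-1,1]^m$. We evaluate them at the $L$ component of an output. A rule *serves* $u\in[0,1]$ if all its outputs satisfy

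$$L\in\mathcal C,\qquad(1-u)x(L)+uy(L)\ge0. \tag{5}$$

**Lemma 3 (two-sample merging).** Suppose that every $u\in[0,1]$ is served by a rule in $\mathcal A(n,\beta)$. Then some rule in $\mathcal A(2n,2D\beta)$ always satisfies

$$L\in\mathcal C,\qquad x(L)\ge0,\qquad y(L)\ge0, \tag{6}$$

where $D=2(nk+1)$. If $[0,1]$ is divided into $N$ consecutive closed intervals, each served throughout by one rule in $\mathcal A(n,\beta)$, one may instead take $D=\log_2N+3$.

*Proof.* Any output satisfying (5) has $x\ge0$ or $y\ge0$. Call two outputs $L,L'$ *complementary* if they satisfy (5) for the same $u$, with $x(L)\ge0$ and $y(L')\ge0$.

Complementary outputs have a convex combination satisfying (6). This is immediate if $y(L)\ge0$ or $x(L')\ge0$. Otherwise $x-y$ is positive at $L$ and negative at $L'$. Choose weights for which the two $x$ values and the two $y$ values have the same average. That average is nonnegative by (5), and concavity gives (6).

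We shall assign to each $s\in\mathcal Z^n$ a list of at most $D$ rules in $\mathcal A(n,\beta)$, with the following property:

> For any $s,s'$, the rules common to their two lists, evaluated at $s$ and at $s'$, produce two complementary outputs.

This suffices. Split the $2n$ records into independent samples $s,s'$ and return the convex combination above. If it is invalid, then a rule on the list of $s'$ is invalid at $s$, or a rule on the list of $s$ is invalid at $s'$. By independence, each event has probability at most $D\beta$.

For the first value of $D$, we build a tree of sets of samples. Let $S\subseteq\mathcal Z^n$ be nonempty. Let $U_x$ be the set of $u$ served by some rule in $\mathcal A(n,\beta)$ that has $x\ge0$ on at least half of $S$. Define $U_y$ in the same way.

Both sets are closed, because $\mathcal A(n,\beta)$ is compact and $S$ has finitely many subsets. They cover $[0,1]$, with $0\in U_x$ and $1\in U_y$. By connectedness they share a point. Hence two rules $A_S,B_S$ serve the same $u$, the first with $x\ge0$ on at least half of $S$ and the second with $y\ge0$ on at least half. Define

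$$S_0=\{s\in S:x<0\text{ at both }A_S(s)\text{ and }B_S(s)\},$$

$$S_1=\{s\in S:y<0\text{ at both }A_S(s)\text{ and }B_S(s)\}.$$

These sets are disjoint, and each has at most $|S|/2$ elements. Start at $\mathcal Z^n$ and recursively take the nonempty sets among $S_0,S_1$ as the children of $S$. The nodes containing a given sample form a chain of at most $nk+1$ sets. Its list consists of the two rules at each of these nodes.

For samples $s,s'$, let $S$ be the smallest node containing both. They do not both lie in $S_0$, so one of $A_S(s),B_S(s),A_S(s'),B_S(s')$ has $x\ge0$. They do not both lie in $S_1$, so one of these outputs has $y\ge0$. These two outputs are complementary.

For the second value of $D$, let $A_1,\dots,A_N$ serve the intervals in order. Every output of $A_1$ has $x\ge0$, and every output of $A_N$ has $y\ge0$. This settles $N=1$. Otherwise run binary search on a sample $s$, starting with indices $1$ and $N$. At a middle index $i$, move the lower index to $i$ if $x\ge0$ at $A_i(s)$, and move the upper index to $i$ otherwise. Stop when the indices are adjacent. The list of $s$ consists of $A_1$, $A_N$ and the queried rules.

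If the searches on $s$ and $s'$ first differ at $i$, then $A_i(s)$ and $A_i(s')$ are complementary in some order. If they never differ, both end at the same indices $i,i+1$. Then $A_i(s)$ and $A_{i+1}(s)$ are complementary, with $u$ the common endpoint of the two intervals. □

**Theorem 4 (calibration without a dimension term).** Consider any convex model, and let $0<\rho\le\min(\rho_*,1)$ and $0<\delta<1/2$.

1. Exact feasibility satisfies

$$n^*(\delta)\le2^{m-1}\left\lceil\frac8\rho\left(\log\frac1\delta+m\log\frac{2^{m+4}mk}{\rho}\right)\right\rceil. \tag{7}$$

2. For $0<\varepsilon<1$, put $N=\lceil20m^2\rho^{-1}\log(8m/\rho)\log(2m/\varepsilon)\rceil$. Whatever the value of $k$,

$$n^*_\varepsilon(\delta)\le2^{m-1}\left\lceil\frac4\rho\left(\log\frac1\delta+m\log\big(12\log_2(8N)\big)\right)\right\rceil. \tag{8}$$

*Proof.* For $u\in[0,1]^{m-1}$, define linear functions of $L$ by

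$$\ell_m=L_m,\qquad \ell_i=(1-u_i)L_i+u_i\ell_{i+1}.$$

Then $\ell_1=\lambda(u)\cdot L$ for a probability vector $\lambda(u)$. Each coordinate of $\lambda(u)$ is a product of at most $m-1$ factors of the form $u_i$ or $1-u_i$.

We first choose a family $\mathcal I$ of closed intervals covering $[0,1]$. For part 1, take all single points and put $\varepsilon=0$.

For part 2, put $\kappa=\varepsilon/(2m)$. Divide $[\kappa,1-\kappa]$ into $N$ intervals of equal length in the coordinate $\log(u/(1-u))$. This length is at most $\xi/(2m)$. Both $\log u$ and $\log(1-u)$ are $1$-Lipschitz in that coordinate. On any product of these intervals, each $\log\lambda_j(u)$ therefore varies by at most $\xi/2$, so (2) holds. Form $\mathcal I$ by extending the first interval to $0$ and the last to $1$. Moving each $u_i$ by at most $\kappa$ changes $\ell_1$ by at most $2(m-1)\kappa\le\varepsilon$.

In both cases we prove the following assertion by induction on $i=1,\dots,m$. For all $I_i,\dots,I_{m-1}\in\mathcal I$, there is a rule on $2^{i-1}n$ records whose outputs satisfy

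$$L_1,\dots,L_{i-1}\ge-\varepsilon,\qquad \ell_i\ge-\varepsilon\ \text{ throughout }I_i\times\dots\times I_{m-1}. \tag{9}$$

Proposition 2 gives the case $i=1$, with failure probability at most $\beta_n$. For the induction step, fix $I_{i+1},\dots,I_{m-1}$ and put

$$\mathcal C=\{L:L_1,\dots,L_{i-1}\ge-\varepsilon\},\qquad x=L_i+\varepsilon,\qquad y=\varepsilon+\min_{I_{i+1}\times\dots\times I_{m-1}}\ell_{i+1}.$$

When $i=m-1$, this means $y=\varepsilon+L_m$. The function $y$ is continuous and concave. The rule in (9) serves every point of $I_i$, so Lemma 3 gives the case $i+1$.

At $i=m$ we have a rule on $2^{m-1}n$ records with every $L_j\ge-\varepsilon$. Whenever its output is valid, its policy lies in $\mathcal F_t^\varepsilon$.

In part 1, each step multiplies the failure bound by at most $2^{m+1}nk$. Using $n\le(8m/\rho)e^{n\rho/(8m)}$, the final bound is

$$\beta_n(2^{m+1}nk)^{m-1}\le(2^{m+4}mk/\rho)^m\,e^{-n\rho/8}.$$

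In part 2, each step multiplies it by $2\log_2(8N)$. Since $m(m+1)\le6^{m-1}$, the final bound is at most $(12\log_2(8N))^me^{-n\rho/4}$. Requiring these bounds to be at most $\delta$ gives (7) and (8). □

For fixed $m$, $\rho$ and $\delta$, the bounds grow as $\log k$ and $\log\log\log(1/\varepsilon)$. We now show that both rates of growth occur.

## 5. Lower bounds beyond testing

### 5.1 A risk–coverage model with erased diagnostics

Fix an integer $d\ge1$ and $0<h\le1/8$. Put

$$R=2^d,\qquad a=\frac h{200d},\qquad b=a\,16^{-2R}.$$

An episode has a fair target bit $\theta$, a reference reading $Q=\theta\oplus F$ and a status $W$. The pair $(W,F)$ is independent of $\theta$. The record is $(W,Q)$.

A policy sees the whole record and reports a bit or abstains, possibly at random. Let $C$ be its probability of reporting and $E$ its probability of reporting incorrectly. The criteria are

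$$g_1=C-3/4,\qquad g_2=C/10-E.$$

There are $R$ regimes, indexed by $r=0,\dots,R-1$. Let $q_r$ be the law of the $d$-digit binary expansion of $r$ after each digit is independently erased with probability $1/16$. We specify a status $w$ by its mass $P(W=w)$ and its *excess* $P(W=w,F=1)-P(W=w)/10$.

| Status | Mass in regime $r$ | Excess in regime $r$ |
|---|---|---|
| good | $3/4+a(4\cdot16^{-r}-1)$ | $-b(4\cdot16^r-1)$ |
| level $i$, for $1\le i<R$ | $15a\,16^{-i}$ | $15b\,16^{i-1}$ |
| diagnostic word $\omega\in\{0,1,?\}^d$ | $h\,q_r(\omega)$ | $\tfrac25h\,q_r(\omega)$ |
| void | $1/4-h-a(4\cdot16^{-r}-16^{1-R})$ | $\tfrac25(1/4-h)+b(4\cdot16^r-16^{R-1})$ |

The masses sum to $1$ and the excesses to $1/10$. Thus the reference has marginal error $1/5$ in every regime, as in [1]. Its conditional error lies in $(0,1/10)$ at the good status and in $(1/10,1/5)$ at each level. It equals $1/2$ at diagnostic words and lies in $[0.45,0.55]$ at the void status, because $a\le1/1600$.

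Let $\Theta$ be the simplex of distributions $t$ on regimes. Each episode draws its regime independently from $t$. This is a convex model with $m=2$ and $|\mathcal Z|=2(3^d+2^d+1)\le2^{2d+2}$.

**Theorem 5 (a necessary logarithmic penalty).** This model has $h/68\le\rho_*\le2h$. For $0\le\varepsilon\le b$ and $0<\delta\le1/6$,

$$n^*_\varepsilon(\delta)\ge\frac1{6h}\log\frac d{6\delta}. \tag{10}$$

The bound also holds if calibration reveals the target bits.

*Proof.* We bound the separation from below, show that a feasible policy identifies a pure regime, and then bound the cost of that identification.

*Separation.* For $0\le c<R$, let $\varphi_c$ report $Q$ at the good status and at levels $i\le c$, and abstain otherwise. In regime $r$,

$$g_1(\varphi_c,r)=a(4\cdot16^{-r}-16^{-c}),\qquad g_2(\varphi_c,r)=b(4\cdot16^r-16^c).$$

Hence $\varphi_c\in\mathcal F_t^0$ whenever $t(r\le c)\ge1/4$ and $t(r\ge c)\ge1/4$. If $c$ is a median of $t$, then $\varphi_c$ is feasible for every $t'$ whose distribution function is uniformly within $1/4$ of that of $t$. For an incompatible pair, after possibly exchanging its members, there is therefore a $c$ with

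$$t(r\le c)-t'(r\le c)>1/4. \tag{11}$$

Let $T_c$ be the set of words that are lexicographically at most the expansion of $c$, comparing only unerased positions. For $r\ne c$, this comparison is correct whenever the leading digit at which $r$ and $c$ differ is unerased. Also $q_c(T_c)=1$. Thus $q_r(T_c)\ge15/16$ for $r\le c$, and $q_r(T_c)\le1/16$ for $r>c$.

Writing $q_t$ for the mixture, (11) gives

$$q_t(T_c)-q_{t'}(T_c)>\frac{15}{16}\cdot\frac14-\frac1{16}=\frac{11}{64}.$$

The affinity of $q_t$ and $q_{t'}$ is at most $\sqrt{1-(11/64)^2}<1-1/68$. Nondiagnostic records contribute at most $1-h$ to the affinity of the full laws. Consequently $\alpha(t,t')\le1-h/68$, and $\rho_*\ge h/68$.

*Disjoint feasible sets.* The reading $Q$ is fair and independent of $(W,F)$. A policy therefore has a probability $\varphi_i$ of reporting at level $i$ that does not depend on the regime. At any status, the conditional error of a report is at least the smaller of the conditional probabilities of $F=0$ and $F=1$.

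Suppose that the policy lies in $\mathcal F_r^\varepsilon$ for a pure regime $r$. Let $J$ be its accepted mass at diagnostic and void statuses, where the conditional error exceeds $1/10$ by more than $1/4$. The risk criterion and $\varepsilon\le b$ imply

$$15b\sum_i\varphi_i16^{i-1}+J/4\le4b\,16^r.$$

It follows that $J\le16b\,16^r\le a\,16^{-r}$, and that

$$\varphi_{r+1}\le4/15\qquad\text{if }r<R-1. \tag{12}$$

The coverage criterion and $\varepsilon\le a\,16^{1-R}$ imply

$$15a\sum_i(1-\varphi_i)16^{-i}\le4a\,16^{-r}+J\le5a\,16^{-r}.$$

Therefore

$$\varphi_i\ge2/3\qquad\text{for }1\le i\le r. \tag{13}$$

For $r<r'$, inequality (12) at $r$ contradicts (13) at $r'$. The sets $\mathcal F_r^\varepsilon$ are pairwise disjoint. A successful learner thus identifies a uniformly chosen pure regime with error probability at most $\delta$.

*Cost of identification.* Reveal the target bits, so that the learner sees $(W,F,\theta)$. Among the nondiagnostic values of $(W,F)$, only the four good and void cells have probabilities depending on $r$. Each varies by at most $5a$. Taking cellwise minima over regimes splits an episode into three types, whose probabilities do not depend on $r$:

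- a diagnostic episode, with probability $h$;
- an exceptional episode, with probability $\zeta\le20a=h/(10d)$;
- otherwise, an episode whose law does not depend on $r$.

In particular, distinct pure regimes have affinity at least $1-h-\zeta$. They are incompatible, so $\rho_*\le2h$.

Reveal the types as well. No episode is exceptional with probability $(1-\zeta)^n\ge e^{-nh/(5d)}$. Conditional on this event, the number $X$ of diagnostic episodes is at most $2nh/(1-\zeta)$ with probability at least $1/2$. Since $\zeta\le1/80$, we then have $16^{-X}\ge e^{-5.7nh}$.

Given $X$ and no exceptional episode, each digit of $r$ remains unseen with probability $16^{-X}$, independently of the others. Unseen digits are uniform. Every guess of $r$ therefore fails with probability at least

$$1-\big(1-\tfrac12\,16^{-X}\big)^d\ge(1-e^{-1/2})\min(1,d\,16^{-X}).$$

Combining these estimates gives

$$\delta\ge0.19\,e^{-nh/(5d)}\min\big(1,d\,e^{-5.7nh}\big).$$

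If $5.7nh\le\log d$, the right side exceeds $0.18$, contrary to $\delta\le1/6$. Hence $\delta\ge0.19\,d\,e^{-5.9nh}\ge(d/6)e^{-6nh}$, which is (10). □

### 5.2 Worst-case orders

Write $\asymp_m$ for equality up to positive factors depending only on $m$.

**Theorem 6 (matching-order bounds).** Fix $m\ge2$, and let $0<\rho\le1/(272m)$ and $0<\delta\le1/10$. Take suprema over convex models with $m$ criteria and $\rho_*\ge\rho$.

1. If records have at most $k$ bits, where $k\ge1/\rho$, then

$$\sup n^*(\delta)\ \asymp_m\ \frac{\log(1/\delta)+\log k}{\rho}.$$

2. If the record length is unrestricted and $0<\varepsilon\le e^{-1/\rho}$, then

$$\sup n^*_\varepsilon(\delta)\ \asymp_m\ \frac{\log(1/\delta)+\log\log\log(1/\varepsilon)}{\rho}.$$

*Proof.* The first upper bound follows from (7), because $1/\rho\le k$. For the second, put $\Lambda=\log(1/\varepsilon)\ge1/\rho$. Then $N=O_m(\Lambda^3)$, and (8) applies.

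For the lower bounds, take the model of Theorem 5 with $h=34m\rho$ and add $m-2$ identically zero criteria. By the median argument, every incompatible $m$-tuple contains a pair satisfying (11). Hölder's inequality bounds the affinity of the tuple by the affinity of that pair raised to the power $2/m$. Hence $\rho_*\ge h/(34m)=\rho$. The feasible sets, and therefore (10), are unchanged.

For part 1, choose $d=\lfloor k/2\rfloor-1$. Since $k\ge544$, we have $d\ge k/3$ and $\log(d/(6\delta))\ge\frac12\log(k/\delta)$.

For part 2, choose $d=\lfloor\log_2\Lambda\rfloor-4$. Since $\Lambda\ge544$ and $1/h\le\Lambda/68$,

$$\log(1/b)=\log(200d/h)+2^{d+1}\log16\le\log(3\Lambda^2)+0.35\Lambda\le\Lambda.$$

Thus $\varepsilon\le b$, and (10) applies. Finally, $d\ge\max(5,\frac12\log\Lambda)$ gives

$$\log\frac d{6\delta}\ge\frac12\log\frac d\delta\ge\frac14\log\frac{\log\Lambda}{\delta}.\qquad\square$$

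## 6. Interpretation and scope

Consider the model of [1] with $k-2$ references and any compact convex set of joint error tables. If $0<\rho_*\le1$ and $\delta\le1/100$, Lemma 1 and Theorem 4 give

$$c\,\frac{\log(1/\delta)}{\rho_*}\le n^*(\delta)\le c'\,\frac{\log(k/(\rho_*\delta))}{\rho_*},$$

with absolute constants $c,c'>0$. The distance between incompatible laws thus determines the calibration requirement up to a logarithm, as the width of a feasible interval does in [1]. The separation can itself be very small or zero, and our results give no lower bound on it.

Convexity is essential. In Section 5.1, take $d=1$ and $h=1/8$, make $a$ and $b$ arbitrarily small in the same ratio, and forbid mixtures. Let the diagnostic word be uniform on $\{0,1\}^l$ in regime $0$, and uniform on an unknown half of that set in regime $1$. Incompatible pairs still have constant separation. For a uniformly random half, however, the words have the same law in both regimes conditional on no repetition. Order $2^{l/2}$ records are then necessary.

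The lower-bound example is a designed convex family. We do not claim the same penalty for the family of all error tables with prescribed marginals. For $k<1/\rho$, the term $\log(1/\rho)$ in (7) is not matched by our lower bound, and for the particular model of [1] the bound proved there is sharper. Whether that term can always be removed remains open, as does the optimal dependence on $m$.

## 7. Attribution and verification status

Lemma 1 is a standard testing argument with Matusita's affinity [9]. The duality step in Proposition 2 follows the method of Juditsky and Nemirovski [3]; see also [4]. Passing from weighted criteria to simultaneous criteria is the theme of Blackwell approachability [10], including its partial-monitoring form [11]. Binary search over tests appears in [2], and the removal of one coordinate at a time follows multidimensional search [12].

The smallest common node in Lemma 3 is related to the common prefixes of paired samples in [13]. The erased-word channel comes from population recovery [14]. The role of the leading differing digit is familiar from the communication complexity of comparison [15]. The additions here are the two-sample merging lemma, the resulting calibration bounds, and the risk–coverage model that matches them.

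The proofs use no simulation or computer calculation. They have not been externally reviewed or checked in a proof assistant.
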